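# A Densest Subgraph Formula for a Dynamic Traveling Salesman Problem with Independent Arc Costs

Claude

*Autonomous unpublished manuscript*

In the dynamic traveling salesman problem (TSP) of Toriello, Haskell and Poremba, the random costs of the arcs leaving a city are revealed on arrival. We ask which of the $n$ cities the salesman should save for last, and what the best choice costs. We answer this for independent, bounded arc costs that are uniformly regular near zero and whose densities at zero, called rates, are symmetric and lie in a fixed interval $[1,\Gamma]$. Let $\rho_m$ be the largest average rate within a set of $m$ cities. For every such instance the optimal expected cost is $\sum_{m=2}^n 1/(m\rho_m)+O(\sqrt{\ln n})$, and the order of the error term cannot be improved in general. The approximate linear programming and a posteriori bounds proposed for the problem are $O(1)$ on these instances, so both miss the leading term. We also give an asymptotic approximation scheme that runs in quasi-polynomial time, and show that for $\Gamma>1$ no polynomial-time scheme exists under the planted clique conjecture.

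*Subject classifications:* traveling salesman problem; stochastic dynamic programming; densest subgraph; asymptotic optimality.

## 1. Introduction

The traveling salesman problem (TSP) asks for the cheapest order in which to visit a set of cities. When travel costs are random, the order can be fixed in advance or built en route, and the second option can be far cheaper. Toriello, Haskell and Poremba (2014), hereafter THP, introduced a basic model of it. The salesman knows all cost distributions, and he sees the costs of the arcs leaving a city when he arrives there.

The first example in THP has i.i.d. Bernoulli costs. A greedy salesman pays almost nothing while he has many destinations to choose from, so his expense comes at the end of the tour. The cities in that example are interchangeable, and there is nothing to plan. When they are not interchangeable, the salesman has some control over the expensive part of the tour, because he can decide which cities to save for last. Which should they be, and what does the best choice cost?

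We answer this question for independent arc costs with a positive density at zero, such as costs uniform on $[0,2\bar c_{ij}]$. We call this density the arc's *rate*. We require the rates to be symmetric and to lie in a fixed interval $[1,\Gamma]$, but they are otherwise arbitrary. With $m$ cities left, a step costs on the order of $1/m$, so all scales of $m$ matter. We show that at most scales the remaining cities should form a nearly densest subgraph of their size, with rates as edge weights, and that these densities determine the optimal cost.

Two obstacles stand in the way. First, the densest sets of different sizes may be disjoint. Second, the salesman cannot simply dictate his order. Insisting on a particular arc costs a constant, while following the cheapest arcs tends to use up the best connected cities first. Our policy biases his choices so that, within the dense set he is working through, the unvisited cities always form an exactly uniform random subset.

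### 1.1. Our Contribution

All results hold under Assumption 1 in §2, which makes the conditions above precise.

*Section 2.* We show that fixed tours cost $\Theta(n)$, and that THP's approximate linear programming (ALP) bound and a posteriori bound are both $O(1)$.

*Section 3.* We prove that every policy costs at least $\Lambda-O(1)$. Here $\Lambda=\sum_{m=2}^n1/(m\rho_m)=\Theta(\ln n)$, and $\rho_m$ is the largest average rate within $m$ cities.

*Section 4.* We construct a policy of cost $\Lambda+O(\sqrt{\ln n})$ and show that this error is unavoidable on some instances. For a fixed number of homogeneous neighborhoods of linear size, the optimum is $(\ln n)/\lambda+O(1)$, where $\lambda$ is the value of a Motzkin–Straus quadratic program. The greedy policy can be worse than optimal by a factor tending to $\Gamma$.

*Section 5.* We compute a policy with ratio $1+\varepsilon+o(1)$ in time $n^{O(\varepsilon^{-2}\ln n)}$. Under the planted clique conjecture, no polynomial-time policy has a constant ratio below $4\Gamma/(3\Gamma+1)$. This becomes $2\Gamma/(\Gamma+1)$ if the conjecture holds at every constant edge density.

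### 1.2. Literature Review

THP formulate the problem as a dynamic program and derive their ALP bound from an affine approximation of the cost-to-go. Their guarantee for a rollout policy is linear in $n$ and needs costs bounded away from zero. They observe wide gaps between bounds and policies when costs are highly variable, and suspect that the bounds are mainly responsible. We show that both bounds are indeed weak in one high-variability regime, although their test instances, which have two-point costs, lie outside it. Approximation results for stochastic $k$-TSP (Jiang et al. 2020) and a priori TSP (Christalla et al. 2025) concern other sources of uncertainty.

The closest earlier result is by Bandyopadhyay and Sajadi (2014). For i.i.d. distances with a density $f$ that is positive and continuous at zero, they show that the nearest neighbor tour has length asymptotic to $(\ln n)/f(0)$. This is essentially the case of interchangeable cities, in which greedy is optimal. Aldous (2020) studies nearest-unvisited-vertex walks in random shortest path metrics. When all i.i.d. costs are known in advance, the optimal tour has bounded expected cost (Karp 1979, Walkup 1979, Karp and Steele 1985, Wästlund 2010). We know of no earlier determination of the optimal dynamic cost for heterogeneous cities.

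Several of our tools are borrowed. The lower bound adapts the classical Cauchy–Schwarz proof of the harmonic-mean inequality of Knopp (1928). Random chains of sets that are uniform at every level are familiar from Sperner theory (Kleitman 1974); our task is to realize one cheaply. The algorithm for finding dense sets follows Arora et al. (1999) and Barman (2018), with the rounding of Ageev and Sviridenko (2004). The planted clique problem (Jerrum 1992) was used by Hazan and Krauthgamer (2011) to rule out additive approximation of dense subgraphs, and our reduction is in that spirit.

Section 2 states the model, §§3 and 4 prove the two sides of the formula, §5 treats computation, and §6 concludes. The appendix contains two remaining proofs.

## 2. Problem Formulation and Preliminaries

The salesman starts at the depot $0$, visits each city of $N=\{1,\dots,n\}$ exactly once, and returns. On arriving at $i$ he observes the costs $C_{ij}$ of the arcs leaving $i$ and then chooses his next city. A policy may use everything observed so far and may randomize. We write $\mathrm{OPT}$ for the least expected total cost.

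**Assumption 1.** *The costs $C_{ij}$ are nonnegative and mutually independent, with continuous distribution functions $F_{ij}$. There are constants $\Gamma\ge1$ and $K\ge0$, and rates $r_{ij}\in[1,\Gamma]$ with $r_{ij}=r_{ji}$ for $i,j\in N$, such that the quantile functions satisfy*

$$\bigl|F_{ij}^{-1}(u)-u/r_{ij}\bigr|\le Ku^2,\qquad 0<u<1.\tag{1}$$

The assumption is in force throughout. Constants in $O(\cdot)$ depend only on $\Gamma$ and $K$ unless we say otherwise. Costs uniform on $[0,1/r_{ij}]$ satisfy (1) with $K=0$. After a change of units, the assumption also covers symmetric distances of bounded ratio multiplied by i.i.d. bounded congestion factors whose density is Lipschitz and positive at zero.

The variables $F_{ij}(C_{ij})$ are uniform on $[0,1]$, and (1) gives, almost surely,

$$C_{ij}\le(1+K)F_{ij}(C_{ij})\le1+K.\tag{2}$$

Define $X_{ij}=-\ln(1-F_{ij}(C_{ij}))/r_{ij}$. These are independent exponential variables with rates $r_{ij}$, and the salesman sees $X_{ij}$ when he sees $C_{ij}$. Almost surely $C_{ij}=\psi_{ij}(X_{ij})$, where $\psi_{ij}(x)=F_{ij}^{-1}(1-e^{-r_{ij}x})$ is nondecreasing. From (1) and $|1-e^{-y}-y|\le y^2/2$,

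$$|\psi_{ij}(x)-x|\le K'x^2,\qquad K':=K\Gamma^2+\Gamma/2.\tag{3}$$

For $S\subseteq N$ with $|S|\ge2$, the *density* $q(S)$ is the average of $r_{ij}$ over pairs of distinct cities of $S$. Put

$$\rho_m:=\max_{S\subseteq N,\ |S|=m}q(S),\qquad \Lambda:=\sum_{m=2}^n\frac1{m\rho_m},\tag{4}$$

and let $\rho_1:=\Gamma$. For $|S|\ge3$, $q(S)$ is the average of $q(S\setminus i)$ over $i\in S$, so $\rho_m$ is nonincreasing. Also, $(\ln n-1)/\Gamma\le\Lambda\le\ln n$.

### 2.1. Comparison to Static Tours and Existing Bounds

The *greedy policy* always takes the cheapest arc to an unvisited city. The *a posteriori bound* is the expected cost of an optimal tour when all costs are known in advance. The *ALP bound* is the value of program (9) in THP. It depends only on the means and supports of the costs. By their Proposition 2, it is a lower bound on the optimum for any independent costs with the same means that take values in those supports.

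**Proposition 1.** *Every fixed tour has expected cost $\Theta(n)$, and the greedy policy has expected cost at most $\ln n+O(1)$. The a posteriori and ALP bounds are $O(1)$.*

*Proof.* Let $u_0=1/(2\Gamma(K+1))\le1/2$. By (1), $F_{ij}^{-1}(u_0)\ge u_0/(2\Gamma)$. Hence every mean cost lies between $c_0:=u_0/(4\Gamma)$ and $1+K$, which proves the first claim.

With $m$ cities left, the smallest available $X_{ij}$ is exponential with rate at least $m$. By (3), the greedy step costs at most $1/m+2K'/m^2$ in expectation. Summing proves the second claim.

The optimal directed tour under i.i.d. uniform $[0,1]$ costs has bounded expected cost (Walkup 1979, Karp and Steele 1985). By (2), the a posteriori bound is at most $1+K$ times that quantity.

Finally, the support of $C_{ij}$ contains $0$ and has a largest point $\hat c_{ij}\ge c_0$. By (2), $\mathsf P(C_{ij}\le\hat c_{ij}/2)\ge 2\delta$ for $\delta:=c_0/(4(1+K))$. Thus $\mathsf E[C_{ij}]\le(1-\delta)\hat c_{ij}$. Replace each cost by an independent variable on $\{0,\hat c_{ij}\}$ with the same mean. Each arc is now free with probability at least $\delta$, so greedy costs at most $(1+K)\sum_{m\ge0}(1-\delta)^m=O(1)$. The ALP bound cannot exceed this. □

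## 3. Densest Subgraph Bound

Given a policy, let $V_m$ be the random set of the last $m$ cities of $N$ that it visits.

**Theorem 1.** *Under Assumption 1, every policy satisfies*

$$\mathsf E[\text{total cost}]\ \ge\ \mathsf E\sum_{m=2}^n\frac1{m\,q(V_m)}-O(1)\ \ge\ \Lambda-O(1).\tag{5}$$

A single step can be much cheaper than the corresponding term of (5). However, symmetry makes the rates available at the last steps add up to the total rate inside the set of last cities, whatever their order.

*Proof.* Write $V_m=\{v_1,\dots,v_m\}$, so that the visiting order is $v_n,\dots,v_1$. For $1\le m<n$ let $w_m=\sum_{j\in V_m}r_{v_{m+1}j}\ge m$.

Condition on the history up to the arrival at $i=v_{m+1}$, before its outgoing costs are seen. This determines $V_m$, and $Z=\min_{j\in V_m}X_{ij}$ is exponential with rate $w_m$. By monotonicity and (3), every available arc costs at least $\psi_{ij}(Z)\ge Z-K'Z^2$. The step therefore costs at least $1/w_m-2K'/m^2$ in expectation, and

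$$\mathsf E[\text{total cost}]\ge\mathsf E\sum_{m=1}^{n-1}\frac1{w_m}-O(1).$$

By symmetry of the rates, $\sum_{k\le m}w_k=q(V_{m+1})\,m(m+1)/2$. The Cauchy–Schwarz inequality gives

$$\sum_{k=1}^m\frac{k^2}{w_k}\ge\frac{(m(m+1)/2)^2}{\sum_{k\le m}w_k}=\frac{m(m+1)}{2q(V_{m+1})}.$$

Multiply by $m^{-2}-(m+1)^{-2}=(2m+1)/(m^2(m+1)^2)$ and sum over $1\le m<n$. This yields

$$\sum_{k=1}^{n-1}\frac{k^2}{w_k}\Bigl(\frac1{k^2}-\frac1{n^2}\Bigr)\ge\sum_{m=1}^{n-1}\frac{2m+1}{2m(m+1)\,q(V_{m+1})}\ge\sum_{m=2}^n\frac1{m\,q(V_m)}.$$

The left side is at most $\sum_k1/w_k$, which proves the first inequality in (5). The second follows from $q(V_m)\le\rho_m$. □

Thus $\mathrm{OPT}=\Theta(\ln n)$, and both bounds in Proposition 1 fall short of it by at least a logarithmic factor.

## 4. Balanced Policies

### 4.1. Steering and Balancing

A race of exponential variables lets the salesman prescribe the distribution of his next city. For a probability vector $p$ on the unvisited cities, define the *energy* $\mathcal E_i(p):=\sum_jp_j^2/r_{ij}$. To *steer with $p$* at city $i$ means to move to the city that minimizes $r_{ij}X_{ij}/p_j$ among those with $p_j>0$.

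**Lemma 1.** *If $p$ is chosen before the costs at $i$ are seen, then steering with $p$ selects $j$ with probability $p_j$. Its expected cost is at most $\mathcal E_i(p)+2K'\max_jp_j^2$.*

*Proof.* The variables $r_{ij}X_{ij}/p_j$ are independent exponentials with rates $p_j$. Their minimum $Z$ is exponential with rate one and is independent of the minimizer $J$, which has law $p$. Since $X_{iJ}=Zp_J/r_{iJ}$, we have $\mathsf E[X_{iJ}]=\mathcal E_i(p)$ and $\mathsf E[X_{iJ}^2]\le2\max_jp_j^2$. Apply (3). □

Energy is least when $p_j$ is proportional to $r_{ij}$, but this choice favors well connected destinations. The next lemma removes the bias on average over the current city. The price is quadratic in the irregularity of the rates.

**Lemma 2.** *Let $I,U\subseteq N$ be disjoint and nonempty, with $|U|=g$, and let $q\in[1,\Gamma]$. Let $a_i$, $a'_j$ and $\bar r$ be the row means, column means and overall mean of $(r_{ij})_{i\in I,j\in U}$, and put*

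$$\Delta=\operatorname*{avg}_{i\in I}(a_i-q)^2+\operatorname*{avg}_{j\in U}(a'_j-q)^2.$$

*There is a stochastic matrix $P$ on $I\times U$, with entries at most $(\Gamma+1)/g$ and every column mean equal to $1/g$, whose rows $P_i$ satisfy*

$$\operatorname*{avg}_{i\in I}\mathcal E_i(P_i)\le\frac1g\Bigl(\frac{2q-\bar r}{q^2}+217\,\Gamma^3\Delta\Bigr).\tag{6}$$

*Proof.* Give matrices on $I\times U$ the norm $\|h\|^2=\operatorname{avg}_{ij}h_{ij}^2$. Let $(\Pi h)_{ij}=h_{ij}-h_{i\cdot}-h_{\cdot j}+h_{\cdot\cdot}$, where dots denote means. This is the orthogonal projection onto matrices with zero row and column means. We take $P=(q+\Pi h)/(gq)$ for a suitable $h$. The row sums and column means are then automatically correct.

Call row $i$ atypical if $|a_i-q|>1/6$, and likewise for columns. Let $\tau$ be the fraction of atypical rows plus the fraction of atypical columns, so that $\tau\le36\Delta$.

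If $\tau\ge1/(6\Gamma)$, take $h\equiv q$. Then $P\equiv1/g$ and $\|h-r\|^2\le\Gamma^2\le6\Gamma^3\tau$.

Otherwise, let $h_{ij}=q$ in atypical rows and columns, and $h_{ij}=r_{ij}$ elsewhere. Then $\|h-r\|^2\le\Gamma^2\tau$. Every row mean and column mean of $h$ is within $1/6+\Gamma\tau\le1/3$ of $q$, and so is its overall mean. Hence

$$q+(\Pi h)_{ij}=h_{ij}-(h_{i\cdot}-q)-(h_{\cdot j}-q)+(h_{\cdot\cdot}-q)\in[0,\Gamma+1].$$

In both cases the entries of $P$ are as required, and $\|h-r\|^2\le216\Gamma^3\Delta$. Put

$$z=q+\Pi h-r=\Pi(h-r)+(q+\Pi r-r).$$

The last matrix has entries $(q-\bar r)-(a_i-\bar r)-(a'_j-\bar r)$. It lies in the kernel of $\Pi$ and has squared norm at most $\Delta$. Therefore $\|z\|^2\le217\Gamma^3\Delta$. Since $z$ has mean $q-\bar r$,

$$\operatorname*{avg}_i\mathcal E_i(P_i)=\frac1{gq^2}\operatorname*{avg}_{ij}\Bigl(r_{ij}+2z_{ij}+\frac{z_{ij}^2}{r_{ij}}\Bigr)\le\frac{2q-\bar r+\|z\|^2}{gq^2},$$

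which implies (6). □

### 4.2. The Policy

Partition $N$ into groups $G_1,\dots,G_B$ of sizes $M_1,\dots,M_B$, where $M_b\ge12M_{b-1}$ and $M_0:=1$. The policy runs through phases $b=B,B-1,\dots,1$. Phase $b$ begins with all of $G_b$ unvisited and ends when only $M_{b-1}$ of its cities are unvisited. Groups with smaller indices are held in reserve. Unvisited cities in groups with larger indices are called *stragglers*.

Suppose the salesman is at $i$ during phase $b$. Let $U$ be the unvisited part of $G_b$, let $g=|U|$, and let $s$ be the number of stragglers. If $i\in G_b$, let $P^U$ be the matrix of Lemma 2 for $I=G_b\setminus U$ and $q=q(G_b)$. He steers with

$$p_j=\frac1{2s+g}\cdot\begin{cases}2,&j\text{ a straggler},\\ g\,P^U_{ij},&j\in U,\ i\in G_b,\\ 1,&j\in U,\ i\notin G_b.\end{cases}\tag{7}$$

After phase 1 he visits the remaining cities in any order and returns to the depot. Note that $P^U$ is balanced over the cities of $G_b$ that have *already been visited*. This is what makes an exact analysis possible.

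For a set $G$, let $d_i$ be the mean of $r_{ij}$ over $j\in G\setminus i$. The $d_i$ average to $q(G)$, and we put $\sigma^2(G)=\operatorname{avg}_{i\in G}(d_i-q(G))^2$.

**Proposition 2.** *With $\kappa=434\Gamma^3$, the expected cost of policy (7) is at most*

$$\sum_{b=1}^B\Bigl(\frac1{q(G_b)}+\kappa\,\sigma^2(G_b)\Bigr)\sum_{g=M_{b-1}+1}^{M_b}\frac1g\ +\ O(B).\tag{8}$$

*Proof.* By Lemma 1, the visiting order follows the transition probabilities (7). Fix a phase and write $G,M,M',q,\sigma^2$ for $G_b,M_b,M_{b-1},q(G_b),\sigma^2(G_b)$. For $g=M,\dots,M'+1$, *round $g$* consists of the steps made while $|U|=g$. It visits zero or more stragglers and ends with a move into $U$.

*Stragglers.* Let $s_g$ be the number of stragglers when exactly $g$ cities of $G$ first remain. At each step of round $g$, the probabilities of visiting a given straggler and of ending the round are in the ratio $2:g$. That straggler therefore survives the round with probability $g/(g+2)$. Consequently,

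$$\mathsf E[s_g]=\mathsf E[s_M]\prod_{k=g+1}^M\frac k{k+2}=\mathsf E[s_M]\,\frac{(g+1)(g+2)}{(M+1)(M+2)}\le\frac{6g^2}{M^2}\,\mathsf E[s_M].\tag{9}$$

We claim that $\mathsf E[s_M]\le2M$ in every phase. Phase $B$ has no stragglers. If the claim holds in one phase, then the next begins with at most $M'+12M'^2/M\le2M'$ stragglers in expectation. The same calculation shows that at most two cities remain after phase 1 in expectation. By (2), finishing the tour costs $O(1)$.

*Uniformity.* We claim that at the start of round $g<M$, the pair $(i,U)$ is uniform over all pairs with $U\subset G$, $|U|=g$ and $i\in G\setminus U$.

The probability that a step visits a straggler depends only on $s$ and $g$. We may therefore decide first which steps visit stragglers, and condition on these decisions. The city $j$ that ends round $g$ is then drawn from $P^U_i$ if $g<M$ and the round visits no straggler. Otherwise it is drawn uniformly from $U$.

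The claim holds for $g=M-1$. Suppose it holds for $g$. Then $U$ is a uniform $g$-subset of $G$, and given $U$, the city $i$ is uniform on $G\setminus U$. Every column of $P^U$ has mean $1/g$, so in either case $j$ is uniform on $U$ given $U$. Hence $(j,U\setminus j)$ is uniform, which is the claim for $g-1$.

*Energy.* We average (6) over $U$. Each ordered pair of distinct cities of $G$ is equally likely to lie in $(G\setminus U)\times U$, so $\mathsf E[\bar r]=q$.

Given $i$, the row mean $a_i$ averages $g$ rates sampled without replacement from $(r_{ij})_{j\in G\setminus i}$. It has mean $d_i$ and variance at most $\Gamma^2/g$. By symmetry of the rates, the same holds for column means with $M-g$ in place of $g$. Thus $\mathsf E[\Delta]\le2\sigma^2+\Gamma^2/g+\Gamma^2/(M-g)$, and at the start of round $g<M$,

$$\mathsf E\bigl[\mathcal E_i(P_i^U)\bigr]\le\frac1g\Bigl(\frac1q+\kappa\sigma^2\Bigr)+O\Bigl(\frac1{g^2}+\frac1{g(M-g)}\Bigr).\tag{10}$$

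The error terms in (10) sum to $O(1)$ over the phase.

*Total cost.* All probabilities in (7) are at most $(\Gamma+1)/g$. By Lemma 1, every step of round $g$ costs $O(1/g)$ in expectation. This covers the first step of the phase. For $g<M$, the first step of round $g$ has conditional expected cost at most

$$\mathcal E_i(P^U_i)+4s_g/g^2+O(1/g^2).$$

Every other step of the round starts at a straggler, and the expected number of these steps is $2\mathsf E[s_g]/(g+2)$. Beyond the energies in (10), the phase therefore costs

$$O\Bigl(1+\sum_{g=M'+1}^{M}\frac{\mathsf E[s_g]}{g^2}\Bigr)=O(1),$$

by (9) and $\mathsf E[s_M]\le2M$. Summing over the phases gives (8). □

### 4.3. Asymptotic Optimality

It remains to control $\sigma^2$. A set with irregular degrees contains a denser subset, so a set that is nearly as dense as the best smaller sets must be nearly regular.

**Lemma 3.** *If $|G|=M\ge2$ and $1\le M'\le M$, then*

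$$\sigma^2(G)\le\Gamma\bigl(\rho_{M'}-q(G)\bigr)+4\Gamma^2(M'/M)^2.$$

*Proof.* Write $\rho=\rho_{M'}$, $q=q(G)$ and $f_i=d_i-q$, and put $y_i=1+f_i/\Gamma\in[0,2]$. Sums below are over ordered pairs of distinct cities.

Every $S\subseteq G$ satisfies $\sum_{i,j\in S}(r_{ij}-\rho)\le\Gamma M'(M'-1)$. Indeed, the left side is nonpositive if $|S|\ge M'$, and otherwise it has at most $M'(M'-1)$ terms. Include each $i\in G$ in $S$ independently with probability $y_i/2$. Taking expectations,

$$\sum_{i,j\in G}y_iy_j(r_{ij}-\rho)\le4\Gamma M'(M'-1).$$

Expand the left side in powers of $f$. The constant term is $M(M-1)(q-\rho)$. Since $\sum_if_i=0$, the linear term is $2M(M-1)\sigma^2(G)/\Gamma$. The quadratic term is at least $-M(M-1)\sigma^2(G)/\Gamma$, because $|r_{ij}-\rho|\le\Gamma$ and $2|f_if_j|\le f_i^2+f_j^2$. Divide by $M(M-1)$ and rearrange. □

**Theorem 2.** *Under Assumption 1,*

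$$\Lambda-O(1)\ \le\ \mathrm{OPT}\ \le\ \Lambda+O\bigl(\sqrt{\ln n}\bigr).$$

*In particular, $\mathrm{OPT}/\Lambda\to1$ uniformly over instances with given $\Gamma$ and $K$.*

Together with (5), the theorem shows that an optimal policy satisfies

$$\sum_{m=2}^n\frac{\rho_m-\mathsf E[q(V_m)]}{m}=O\bigl(\sqrt{\ln n}\bigr).$$

The weights $1/m$ sum to about $\ln n$. In this sense the salesman must save a nearly densest set at almost every scale.

*Proof.* The lower bound is Theorem 1. For the upper bound let $L=\lceil\exp\sqrt{\ln n}\rceil$. We may assume that $n$ is large enough for $12\le L\le n$. Let $B$ be the largest integer with $L+\dots+L^B\le n$. Put $M_b=L^b$ for $b<B$, and let $M_B$ be the number of cities left over. Then

$$B\le\sqrt{\ln n},\qquad L\le M_b/M_{b-1}\le2L^2.$$

For $b=1,\dots,B$ in turn, choose $G_b$ among the $M_b$-subsets of $N\setminus(G_1\cup\dots\cup G_{b-1})$ with density within $\varepsilon$ of the best. Here we need only $\varepsilon=0$, but §5 uses $\varepsilon>0$.

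At most $2M_{b-1}$ cities are unavailable when $G_b$ is chosen. Replacing them in a densest $M_b$-subset of $N$ affects at most a fraction $4/L$ of its pairs. Hence $q(G_b)\ge\rho_{M_b}-4\Gamma/L-\varepsilon$, and

$$0\le\delta_b:=\rho_{M_{b-1}}-q(G_b)\le(\rho_{M_{b-1}}-\rho_{M_b})+4\Gamma/L+\varepsilon.$$

Lemma 3 gives $\sigma^2(G_b)\le\Gamma\delta_b+4\Gamma^2/L^2$. For $M_{b-1}<g\le M_b$ we also have $1/q(G_b)\le1/\rho_g+\delta_b$. So (8) is at most

$$\Lambda+O\Bigl(B+\sum_{b=1}^B(\delta_b+L^{-2})\ln\frac{M_b}{M_{b-1}}\Bigr).$$

The differences $\rho_{M_{b-1}}-\rho_{M_b}$ are nonnegative and sum to at most $\Gamma$. They contribute $O(\ln L)=O(\sqrt{\ln n})$. The other terms of the sum contribute $O((1/L+\varepsilon)\ln n)$, and $(\ln n)/L=O(1)$. The policy therefore satisfies

$$\mathsf E[\text{total cost}]\le\Lambda+O\bigl(\sqrt{\ln n}+\varepsilon\ln n\bigr).\tag{11}$$

Take $\varepsilon=0$. □

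The error term balances the constant cost of switching between dense sets against the loss from switching too rarely. This trade-off is real, as the next result shows. Its proof is in the appendix.

**Theorem 3.** *There are a constant $c>0$ and arbitrarily large instances, with uniformly distributed costs and $\Gamma=4$, for which $\mathrm{OPT}\ge\Lambda+c\sqrt{\ln n}$.*

When one dense set serves all scales, the error is bounded.

**Corollary 1.** *Fix $k$ and $\gamma>0$. Suppose $N$ consists of $k$ neighborhoods with at least $\gamma n$ cities each, and $r_{ij}=R_{ab}$ whenever $i$ is in neighborhood $a$ and $j$ is in neighborhood $b$. Then, with a constant that also depends on $k$ and $\gamma$,*

$$\mathrm{OPT}=\frac{\ln n}{\lambda}+O(1),\qquad\lambda:=\max\Bigl\{x^\top Rx:\ x\ge0,\ \sum_ax_a=1\Bigr\}.$$

*Proof.* A set of $m$ cities with neighborhood proportions $x$ has density at most $\frac m{m-1}x^\top Rx$. Thus $\Lambda\ge(\ln n)/\lambda-O(1)$, and Theorem 1 gives the lower bound.

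Let $x^*$ attain $\lambda$, so that $(Rx^*)_a=\lambda$ whenever $x^*_a>0$. Put $M_1=\lfloor n\min\{\gamma,1/13\}\rfloor$. Form $G_1$ by taking $x_a^*M_1$ cities from each neighborhood $a$, rounded up or down to total $M_1$. Let $G_2=N\setminus G_1$. Every $d_i$ in $G_1$ is $\lambda+O(1/n)$. In (8), group 1 therefore contributes $(\ln n)/\lambda+O(1)$, and group 2 contributes $O(\ln(n/M_1))=O(1)$. □

**Example 1 (Clique Number).** Let $H$ be a graph on the neighborhoods, with clique number $\omega$. Let $R_{ab}=\Gamma$ on the edges of $H$, and $R_{ab}=1$ elsewhere, including the diagonal. Motzkin and Straus (1965) proved that the quadratic form of the adjacency matrix has maximum $1-1/\omega$ on the simplex. Hence

$$\mathrm{OPT}=\frac{\ln n}{1+(\Gamma-1)(1-1/\omega)}+O(1).$$

The salesman should finish among the neighborhoods of a maximum clique, keeping them in equal proportions.

**Example 2 (Greedy Policy).** Take uniformly distributed costs, with rate $\Gamma$ inside a set $Q$ of $\lceil n/\ln n\rceil$ cities and rate $1$ on all other arcs. Then $\Lambda\le(\ln n)/\Gamma+\ln\ln n$, so $\mathrm{OPT}=(1+o(1))(\ln n)/\Gamma$.

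Let $\varphi_m=|Q\cap V_m|/m$ under the greedy policy. From any city, greedy enters $Q$ with probability at least the current share of $Q$ among unvisited cities. This share is therefore a supermartingale, and $\mathsf E[\varphi_m]\le|Q|/n$. Since $1/q(V_m)\ge1-\Gamma\varphi_m$, (5) shows that greedy costs at least $\ln n-O(1)$. In view of Proposition 1 and Theorem 1, its asymptotic worst-case ratio is exactly $\Gamma$.

## 5. Computational Complexity

Once the groups are known, each decision of policy (7) takes polynomially many arithmetic operations and evaluations of the functions $F_{ij}$ and $\ln$. Only the choice of groups is difficult. The following lemma is a weighted form of a known result (Barman 2018), and we prove it in the appendix for completeness.

**Lemma 4.** *Given $A\subseteq N$, $2\le M\le|A|$ and $\varepsilon\in(0,1)$, an $M$-subset of $A$ whose density is within $3\varepsilon$ of the best can be found in time $n^{O(\varepsilon^{-2}\ln n)}$.*

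**Theorem 4.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ one can compute in time $n^{O(\varepsilon^{-2}\ln n)}$ groups for which policy (7) has expected cost at most $(1+\varepsilon)\mathrm{OPT}+O(\sqrt{\ln n})$.*

*Proof.* Choose the groups in the proof of Theorem 2 by Lemma 4, with accuracy a small constant multiple of $\varepsilon$. Apply (11), Theorem 1 and $\Lambda\ge(\ln n-1)/\Gamma$. □

We next give evidence that quasi-polynomial time is needed. The *planted clique conjecture at density $p\in(0,1)$* concerns two distributions: the random graph $G(n,p)$, and the same graph with a clique added on $\lceil n^\alpha\rceil$ random vertices. It states that for each fixed $0<\alpha<1/2$, no randomized polynomial-time algorithm distinguishes them for all large $n$ with both error probabilities at most $1/3$. The usual case is $p=1/2$; see Brennan et al. (2018) for background.

A policy is *polynomial-time* if one algorithm, given the rates and the observations so far, makes each decision in polynomial time.

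**Theorem 5.** *Fix $\Gamma>1$ and assume the planted clique conjecture at density $p$. Let*

$$\theta<\frac{2\Gamma}{\Gamma+1+p(\Gamma-1)}$$

*be a constant. Then no polynomial-time policy has expected cost at most $\theta\cdot\mathrm{OPT}$ on all large instances with uniformly distributed costs and rates in $\{1,\Gamma\}$.*

The threshold is $4\Gamma/(3\Gamma+1)$ at $p=1/2$, and it tends to $2\Gamma/(\Gamma+1)$ as $p\to0$.

*Proof.* Given a graph on $N$, assign rate $\Gamma$ to its edges, in both directions, and rate $1$ to all other arcs. Put $\mu=1+p(\Gamma-1)$.

In $G(n,p)$, Hoeffding's inequality shows that a fixed $m$-set has $|q(S)-\mu|>\Gamma(\ln n)^{-1/4}$ with probability at most $2\exp(-m(m-1)/\sqrt{\ln n})$. There are at most $n^m$ such sets. So with probability $1-o(1)$, every set of at least $(\ln n)^2$ cities has density $\mu+o(1)$. Smaller values of $m$ contribute $O(\ln\ln n)$ to $\Lambda$. By Theorem 1, every policy then costs at least $(1/\mu-o(1))\ln n$.

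After planting, $\rho_m=\Gamma$ for $m\le n^\alpha$. With probability $1-o(1)$, also $\rho_m\ge\rho_n\ge\mu-o(1)$ for all $m$. Theorem 2 gives

$$\mathrm{OPT}\le\Bigl(\frac\alpha\Gamma+\frac{1-\alpha}\mu+o(1)\Bigr)\ln n.$$

Since $\theta<2\Gamma/(\Gamma+\mu)$, we can fix $\alpha<1/2$ with $\theta(\alpha/\Gamma+(1-\alpha)/\mu)<1/\mu$. A policy with ratio $\theta$ would then have expected costs in the two cases that are separated by a known gap of order $\ln n$. A tour costs at most $n+1$. By Chebyshev's inequality, the average of $n^3$ simulated runs is within $1$ of the expected cost with probability $1-o(1)$. This distinguishes the two distributions in polynomial time. □

The reduction preserves $n$, and every $\alpha>0$ gives some ratio above one. Manurangsi et al. (2021) conjecture that for $p=1/2$ and some $\alpha\in(0,1/2)$, the two distributions cannot be distinguished in time $n^{o(\ln n)}$. Under that hypothesis, the exponent in Theorem 4 has the best possible order in $n$ for $\Gamma>1$ and small fixed $\varepsilon$.

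## 6. Conclusions

For independent arc costs with bounded, symmetric rates, the dynamic TSP reduces asymptotically to a sequence of densest subgraph problems, one for each scale of the number of remaining cities. The reduction gives the optimal cost up to an error of sharp order, an explicit asymptotically optimal policy, and quasi-polynomial upper and conditional lower bounds on the time needed to find one.

Three questions remain. First, both sides of the formula use symmetry, and we do not know what replaces $\Lambda$ for asymmetric rates. Second, our constants depend on $\Gamma$, so the results do not cover geometric instances in which the ratio of distances grows polynomially with $n$. Finally, if the planted clique conjecture holds at all constant densities, the best asymptotic ratio attainable in polynomial time lies between $2\Gamma/(\Gamma+1)$ and $\Gamma$. We do not know whether it is bounded independently of $\Gamma$.

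## Appendix. Remaining Proofs

*Proof of Theorem 3.* Let $B$ be a large even integer and put $M_b=2^{bB}$ for $0\le b\le B$. The cities form classes $S_1,\dots,S_B$ with $|S_b|=M_b$, so $\log_2n\le B^2+1$. Arcs inside $S_b$ have rate $t_b=4-b/B\in[3,4)$, and all other arcs have rate $1$. Thus $\rho_m\ge t_b$ for $m\le M_b$.

Fix any visiting order and let $\ell_m=(\rho_m-q(V_m))/m\ge0$. We claim that for every odd $b<B$,

$$\sum_{M_{b-1}<m\le M_{b+1}}\ell_m\ge\frac1{20}.\tag{12}$$

These $B/2$ ranges are disjoint, and $1/q(V_m)-1/\rho_m\ge(\rho_m-q(V_m))/16$. So (5) and (12) give $\mathrm{OPT}\ge\Lambda+B/640-O(1)$, which proves the theorem.

To prove (12), let $J_a$ be the set of integers in $(2^{-B/2}M_a,\,M_a]$. Both $J_b$ and $J_{b+1}$ lie in the range of (12).

*Case 1: for some $a\in\{b,b+1\}$, the share of $S_a$ in $V_m$ is at most $3/4$ for all $m\in J_a$.* Fix $m\in J_a$. The smaller classes contain at most $2M_{a-1}$ cities. They touch at most a fraction $\eta=4\cdot2^{-B/2}$ of the pairs in $V_m$, and these pairs have rate at most $t_a+1$. At most $9/16$ of the pairs lie inside $S_a$. All other pairs have rate at most $t_a-1/B$. For large $B$,

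$$q(V_m)\le t_a+\eta-\frac{7/16-\eta}B\le t_a-\frac1{4B}.$$

Since $\sum_{m\in J_a}1/m\ge(B/2)\ln2-1\ge B/5$, (12) follows.

*Case 2: otherwise.* The share of $S_b$ in $V_m$ then exceeds $3/4$ at some $m_1\in J_b$ and is below $1/4$ at some $m_2\in J_{b+1}$. Let $m^*\le m_2$ be the first index after $m_1$ at which this share is at most $1/2$. Then

$$(m^*-1)/2\le|S_b\cap V_{m^*}|\le m^*/2.$$

For $m^*\le m\le5m^*/4$, the share of $S_b$ therefore lies in $[1/3,2/3]$. In particular, all these $m$ are smaller than $m_2$. For each of them, at least $4/9$ of the pairs in $V_m$ have exactly one end in $S_b$ and so have rate $1$. Hence $q(V_m)\le8/3$, while $\rho_m\ge3$. These indices contribute at least $\frac13\ln\frac54>\frac1{20}$ to (12). □

*Proof of Lemma 4.* If $M\le\Gamma/\varepsilon$, enumerate all $M$-subsets. Otherwise let $R$ be the rate matrix on $A$, with diagonal entries set to $\Gamma$. On the polytope $\mathcal X=\{x\in[0,1]^A:\sum_ix_i=M\}$, define $\phi(x)=x^\top Rx/M^2$. For an $M$-set $S$,

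$$\phi(\mathbf 1_S)=q(S)+\frac{\Gamma-q(S)}M\in[q(S),\,q(S)+\varepsilon].$$

Let $S^*$ be optimal, and sample $t=\lceil\Gamma^2\varepsilon^{-2}\ln(2n)\rceil$ of its elements independently and uniformly. By Hoeffding's inequality and a union bound, with positive probability the average $\hat a$ of the corresponding columns of $R$ satisfies $\|\hat a-R\mathbf 1_{S^*}/M\|_\infty\le\varepsilon$.

Enumerate all $t$-tuples from $A$. For each one, form $\hat a$ and solve

$$\max\{\hat a^\top x/M:\ x\in\mathcal X,\ Rx/M\ge\hat a-\varepsilon\mathbf 1\}.$$

For a tuple with the property above, $\mathbf 1_{S^*}$ is feasible. An optimal solution $x$ then satisfies

$$\phi(x)\ge\hat a^\top x/M-\varepsilon\ge\hat a^\top\mathbf 1_{S^*}/M-\varepsilon\ge\phi(\mathbf 1_{S^*})-2\varepsilon.$$

The function $\phi$ is convex in each direction $e_i-e_j$, because $R_{ii}+R_{jj}\ge2R_{ij}$. While $x$ has two fractional coordinates, we can thus shift mass between them until one is integral, without decreasing $\phi$. This ends at an $M$-set $S$ with $q(S)\ge q(S^*)-3\varepsilon$. Return the densest set found over all tuples. □

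## References

Ageev AA, Sviridenko MI (2004) Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combin. Optim.* 8(3):307–328.

Aldous D (2020) The nearest unvisited vertex walk on random graphs. arXiv:1912.13175.

Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58(1):193–210.

Bandyopadhyay A, Sajadi F (2014) On the nearest-neighbor algorithm for the mean-field traveling salesman problem. *J. Appl. Probab.* 51(1):106–117.

Barman S (2018) Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM J. Comput.* 47(3):960–981.

Brennan M, Bresler G, Huleihel W (2018) Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. 31st Conf. Learning Theory*. arXiv:1806.07508.

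Christalla M, Puhlmann L, Traub V (2025) Approximating asymmetric a priori TSP beyond the adaptivity gap. arXiv:2510.17595.

Hazan E, Krauthgamer R (2011) How hard is it to approximate the best Nash equilibrium? *SIAM J. Comput.* 40(1):79–91.

Jerrum M (1992) Large cliques elude the Metropolis process. *Random Structures Algorithms* 3(4):347–359.

Jiang H, Li J, Liu D, Singla S (2020) Algorithms and adaptivity gaps for stochastic $k$-TSP. *Proc. 11th Innovations Theoret. Comput. Sci. Conf.* arXiv:1911.02506.

Karp RM (1979) A patching algorithm for the nonsymmetric traveling-salesman problem. *SIAM J. Comput.* 8(4):561–573.

Karp RM, Steele JM (1985) Probabilistic analysis of heuristics. Lawler EL, Lenstra JK, Rinnooy Kan AHG, Shmoys DB, eds. *The Traveling Salesman Problem* (Wiley, Chichester, UK), 181–205.

Kleitman DJ (1974) On an extremal property of antichains in partial orders: The LYM property and some of its implications and applications. Hall M, van Lint JH, eds. *Combinatorics* (Mathematisch Centrum, Amsterdam), 77–90.

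Knopp K (1928) Über Reihen mit positiven Gliedern. *J. London Math. Soc.* 3:205–211.

Manurangsi P, Rubinstein A, Schramm T (2021) The strongish planted clique hypothesis and its consequences. *Proc. 12th Innovations Theoret. Comput. Sci. Conf.* arXiv:2011.05555.

Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17:533–540.

Toriello A, Haskell WB, Poremba M (2014) A dynamic traveling salesman problem with stochastic arc costs. *Oper. Res.* 62(5):1107–1125.

Walkup DW (1979) On the expected value of a random assignment problem. *SIAM J. Comput.* 8(3):440–442.

Wästlund J (2010) The mean field traveling salesman and related problems. *Acta Math.* 204(1):91–150.
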